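# Odd Cycles and a Sharp Threshold for the Approximation of Non-Lipschitz Mathematical Programs with Overlapping Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mathematical programs with switching constraints (MPSCs) whose objective contains an $\ell_p$ term, $0<p<1$, and in which one function may occur in several switching constraints. The constraints are then the edges of a graph $\Gamma$. Let $U$ be the set of vertices whose functions are penalized by the $\ell_p$ term. We approximate this term by a Lipschitz function with parameter $\epsilon$, bound the $\ell_q$ norm of the switching products by $t$, and ask when the limits of second-order points, as $(\epsilon,t)\to0$, are strongly (S-) stationary. Under a linear independence qualification that counts each function once, we give a necessary and sufficient condition for this to hold for all analytic data with $\epsilon=O(t)$. For the Scholtes relaxation ($q=\infty$), the condition is that $\Gamma-U$ be bipartite. For finite $q$, it holds if $q<(\chi-1)/(\chi-2)$, where $\chi$ is the vector chromatic number of $\Gamma-U$, and it fails for suitably scaled products if $q$ is larger. For $C^2$ data and arbitrary $\epsilon\to0$, the condition yields a strengthened form of Mordukhovich (M-) stationarity. When it fails, strict local minimizers can converge to a point with a feasible descent direction, even if the smooth part of the objective is a strongly convex quadratic.

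**Keywords:** switching constraint; non-Lipschitz; Scholtes relaxation; second-order condition; vector chromatic number

## 1. Introduction

A switching constraint $G(x)H(x)=0$ requires one of two functions to vanish. Such constraints arise in optimal control when at most one of several controls may act at a time [1]. Mehlitz [2] introduced weak (W-), M- and S-stationarity for MPSCs. A standard way to solve these problems is the relaxation $|G(x)H(x)|\le t$, which goes back to Scholtes [3]. For complementarity constraints satisfying a linear independence qualification, Scholtes showed that a second-order condition gives M-stationary limits, and S-stationary limits under an additional strict complementarity assumption. For MPSCs, Kanzow, Mehlitz and Steck [4] proved that limits of Karush–Kuhn–Tucker (KKT) points are W-stationary under a Mangasarian–Fromovitz (MF) type qualification. The topological theory [5] and recent regularization results [6] rest on linear independence (LI).

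Sparse solutions are often sought by adding a term $\|Dx\|_p^p$ with $0<p<1$. Guo and Chen [7] treated this term for complementarity constraints, and Lv, Peng and Wan [8] treated it for MPSCs. The method in [8] combines the Scholtes relaxation with a Lipschitz approximation of the $\ell_p$ term. Theorem 8 of [8] asserts that second-order points have S-stationary limits under the MPSC-MF qualification. Its proof uses the MPSC-LI qualification, and Example 1 below shows that MPSC-MF is not enough.

Both qualifications exclude some very simple models. They fail whenever a vanishing function occurs in two switching constraints, as in $x_1x_2=x_2x_3=x_1x_3=0$. They also fail whenever a vanishing switching function is an entry of $Dx$. Overlapping constraints have been studied in integer programming through conflict graphs [9,10], but we know of no analysis of how the overlap affects the limits of the relaxation method. We therefore ask: *for which patterns of overlap and penalization does the second-order condition still select good limits?*

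Let $\Gamma$ be the graph whose edges are the switching constraints, and let $U$ be the set of penalized vertices. We bound the $\ell_q$ norm of the vector of products by $t$, so that $q=\infty$ is the method of [8]. Our contributions are the following.

1. We define *admissible* exponents $q$ by an eigenvalue condition on $\Gamma-U$. The exponent $\infty$ is admissible exactly when $\Gamma-U$ is bipartite. If $\chi$ is the vector chromatic number of $\Gamma-U$, then $q^*=(\chi-1)/(\chi-2)$ is the threshold for admissibility under all scalings of the products.
2. Suppose that $q$ is admissible and that a graph version of the LI qualification holds. For $C^2$ data, limits of second-order points satisfy a graph version of M-stationarity. For analytic data and $\epsilon=O(t)$, they are S-stationary. The relation $\epsilon=O(t)$ cannot be weakened to $\epsilon=O(t^\gamma)$ with $\gamma<1$.
3. If $q$ is not admissible, we construct a problem with the same graph for which strict local minimizers of the approximations converge to a point that is not S-stationary.

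For example, suppose that at most one of $N\ge3$ unpenalized variables may be nonzero. Then the admissible exponents are exactly $q<(N-1)/(N-2)$. Thus both the Scholtes relaxation and the quadratic penalty can fail for three variables, whereas $q=1$ is admissible for every graph.

The role of odd cycles is suggested by a change of variables. In logarithmic coordinates, the Scholtes constraints become the edge inequalities of the stable set problem, whose fractional vertices come from odd cycles [11].

Section 2 collects notation and known facts. Section 3 introduces the problem, the qualification and the admissible exponents. Section 4 contains the convergence theorems, their converse and three examples. Section 5 concludes.

## 2. Notations and Preliminaries

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The exponent conjugate to $q\in[1,\infty]$ is $q'$. The sign function is set-valued at zero, with $\operatorname{sign}0=[-1,1]$. Graphs are finite and simple. A set of vertices is *stable* if it contains no edge, and $\Gamma-U$ is the subgraph induced by the vertices outside $U$.

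**Definition 1.** *Let $K$ be a connected graph with at least one edge and with weights $w_e>0$. Put $\sigma_v=\sum_{e\ni v}w_e$ and*
$$\beta(w):=\min_{a\ne0}\frac{\sum_{uv}w_{uv}(a_u+a_v)^2}{\sum_v\sigma_va_v^2}.$$

Thus $\beta(w)$ is the least eigenvalue of the matrix with unit diagonal and entries $w_{uv}/\sqrt{\sigma_u\sigma_v}$ on the edges. We have $0\le\beta(w)\le1$, and $\beta(w)=0$ exactly when $K$ is bipartite. The constant vector is a generalized eigenvector of the two quadratic forms, with eigenvalue $2$. Hence every minimizer $a$ satisfies
$$\sum_{uv}w_{uv}(a_u+a_v)=\sum_v\sigma_va_v=0.\tag{1}$$

**Definition 2** ([12])**.** *The vector chromatic number of a graph is the least $\chi\ge2$ for which there are unit vectors $z_v$ with $z_u^Tz_v\le-1/(\chi-1)$ on every edge $uv$.*

This number equals $2$ exactly for bipartite graphs, among which we count graphs without edges. Otherwise it is at most the chromatic number.

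We call a set or function *definable* if it is definable in the real field expanded by the restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded. We use the following consequences.

**Lemma 1** ([13,14])**.** *(i) Every point in the closure of a definable set is the limit of a definable curve in that set, and definable curves can be lifted through definable maps.*

*(ii) A definable function $\psi:(0,t_0)\to\mathbb R$ is $C^1$ for small $t$. Either it vanishes for small $t$, or $\psi(t)\sim ct^\kappa$ for some $c\ne0$ and $\kappa\in\mathbb R$. In the second case, $t\psi'(t)/\psi(t)\to\kappa$.*

## 3. The Non-Lipschitz MPSCs on a Graph

Let $\Gamma=(V,E)$ be a graph without isolated vertices, and let $c_e\ne0$ for $e\in E$. We consider
$$\begin{array}{ll}\min\limits_{x\in\mathbb R^n}&F(x)=f(x)+\|Dx\|_p^p\\ \text{s.t.}&g_i(x)\le0,\ i\in\mathcal I,\qquad h_j(x)=0,\ j\in\mathcal J,\\ &\Pi_e(x):=c_e\Phi_u(x)\Phi_v(x)=0,\quad e=uv\in E.\end{array}\tag{2}$$
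Here $0<p<1$, the rows of $D$ are $D_r^T$, and all of $f,g_i,h_j,\Phi_v$ are $C^2$. A set $U\subseteq V$ of *penalized* vertices is given: for each $v\in U$ there is an $r$ with $\Phi_v(x)=D_r^Tx$. Every problem of [8] with $C^2$ data has this form, with $\Gamma$ a matching and $U=\emptyset$. Recording which functions coincide gives a more informative graph.

### 3.1. Stationary Conditions and the Qualification

Fix a feasible point $\bar x$, and put
$$I_0=\{r:D_r^T\bar x=0\},\qquad I_g=\{i:g_i(\bar x)=0\},\qquad L=\{x:D_r^Tx=0,\ r\in I_0\},$$
$$\varphi(x,\epsilon)=f(x)+\sum_{r\notin I_0}(|D_r^Tx|+\epsilon_r)^p.$$
The function $\varphi$ is $C^2$ near $(\bar x,0)$. We partition $V$ into four sets:

- $Z=\{v:\Phi_v(\bar x)\ne0\}$, which is stable;
- $U_0=U\setminus Z$;
- $A$, the vertices outside $Z\cup U$ that have a neighbor in $Z$;
- $W$, the remaining vertices.

Let $Z^*$ consist of the vertices of $Z$ that share a neighbor in $A$ with another vertex of $Z$.

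**Definition 3.** *The $\Gamma$-LI qualification holds at $\bar x$ if the vectors*
$$\nabla g_i(\bar x)\ (i\in I_g),\qquad\nabla h_j(\bar x)\ (j\in\mathcal J),\qquad\nabla\Phi_v(\bar x)\ (v\in A\cup W\cup Z^*)$$
*are linearly independent modulo $L^\perp=\operatorname{span}\{D_r:r\in I_0\}$.*

If $\Gamma$ is a matching, then $Z^*=\emptyset$, and the MPSC-LI qualification of [8] implies $\Gamma$-LI. The rows of $D$ are allowed to be dependent. The qualification holds at every feasible point if the $\Phi_v$ are distinct coordinates, $D$ selects the coordinates in $U$, and there are no other constraints.

**Definition 4.** *The point $\bar x$ is W-stationary if there are $\bar\mu\ge0$, $\bar\nu$ and $\bar\eta$ such that*
$$\nabla_x\varphi(\bar x,0)+\sum_{i\in I_g}\bar\mu_i\nabla g_i(\bar x)+\sum_j\bar\nu_j\nabla h_j(\bar x)+\sum_{v\in A\cup W}\bar\eta_v\nabla\Phi_v(\bar x)\in L^\perp.\tag{3}$$
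*It is S-stationary if, in addition, $\bar\eta_v=0$ for all $v\in W$. It is $\Gamma$M-stationary if (3) holds and there is a stable set $S\subseteq W$ such that every $v\in W$ with $\bar\eta_v\ne0$ has a neighbor in $S$.*

Under $\Gamma$-LI the multipliers are unique. Our W- and S-stationarity are those of [8] (Definition 7), with the multipliers of each function added together. Moreover,
$$\text{S-stationary}\Longrightarrow\Gamma\text{M-stationary}\Longrightarrow\text{M-stationary}.$$
For the second implication, assign each nonzero $\bar\eta_v$ to an edge joining $v$ to $S\cup Z$. Vertices of $S\cup Z$ carry no multiplier, so each edge receives at most one.

For a matching with $U=\emptyset$, the two M-type notions coincide. In general, ordinary M-stationarity is much weaker. On a triangle, each vertex can use a different edge, so it says no more than W-stationarity.

### 3.2. Admissible Exponents

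**Definition 5.** *An exponent $q\in[1,\infty)$ is admissible for $(\Gamma,c,U)$ if $q\beta(w)<1$ for every connected induced subgraph $K$ of $\Gamma-U$ with at least one edge and all weights on $K$ of the form*
$$w_{uv}=|c_{uv}|^qy_uy_v,\qquad y>0.\tag{4}$$
*The exponent $\infty$ is admissible if $\Gamma-U$ is bipartite.*

Let $\chi$ be the vector chromatic number of $\Gamma-U$, and put
$$q^*:=\frac{\chi-1}{\chi-2}\in(1,\infty].$$
The next result adapts the known spectral characterizations of $\chi$ [15–17]. We give a proof because we need strictly positive weights on a whole component.

**Proposition 1.** *(i) Every $q\in[1,q^*)$ is admissible for every $c$.*

*(ii) If $q^*<q<\infty$, some connected component of $\Gamma-U$ carries positive weights $w$ with $q\beta(w)>1$. In particular, $q$ is not admissible if $c_e=w_e^{1/q}$ on that component.*

**Proof.** Put $\theta=1/(\chi-1)=1-1/q^*$.

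(i) Take vectors $z_v$ as in Definition 2. Apply the definition of $\beta(w)$ to each coordinate of these vectors and add. This gives
$$2\beta(w)\sum_ew_e\le\sum_{uv}w_{uv}\|z_u+z_v\|^2\le(2-2\theta)\sum_ew_e.$$
Hence $\beta(w)\le1/q^*$.

(ii) The number $-\theta$ is the minimum of $\tau$ subject to $X\succeq0$, $X_{vv}=1$, and $X_{uv}\le\tau$ on the edges of $\Gamma-U$. This program is strictly feasible. At an optimal $X$, there are therefore nonnegative edge weights $w\ne0$, with weighted adjacency matrix $M_w$, and a vector $y$ such that
$$Y:=\operatorname{Diag}(y)+M_w\succeq0,\qquad YX=0,\qquad X_{uv}=-\theta\ \text{ if }w_{uv}>0.$$
The diagonal of $YX=0$ gives $y_v=\theta\sigma_v$. Thus $Y\succeq0$ says that
$$\sum_{uv}w_{uv}(a_u+a_v)^2\ge(1-\theta)\sum_v\sigma_va_v^2\quad\text{for all }a.$$
Let $K_0$ be a component of the graph formed by the edges of positive weight. Then $\beta(w|_{K_0})\ge1/q^*$.

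Let $K$ be the component of $\Gamma-U$ containing $K_0$. List its other vertices as $v_1,v_2,\dots$, so that each has a neighbor in $K_0$ or earlier in the list. For small $\tau>0$, keep the weights of $K_0$ and give weight $\tau$ to the other edges between vertices of $K_0$. Give weight $\tau^j$ to the edges joining $v_j$ to $K_0\cup\{v_1,\dots,v_{j-1}\}$.

All the new normalized entries $w_{uv}/\sqrt{\sigma_u\sigma_v}$ are $O(\sqrt\tau)$. Hence the matrix following Definition 1 tends to the direct sum of the matrix of $K_0$ and an identity matrix. Its least eigenvalue exceeds $1/q$ for small $\tau$. □

For the complete graph on $N\ge3$ vertices, a regular simplex and uniform weights show that $q^*=(N-1)/(N-2)$. For a cycle of odd length $N$, planar vectors at consecutive angles $\pi-\pi/N$ and uniform weights show that $q^*=1/(1-\cos(\pi/N))$. In both cases, uniform weights give $\beta=1/q^*$. So for $c\equiv1$, the admissible exponents are exactly those below $q^*$.

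## 4. The Approximation Method

For $q\in[1,\infty]$, $t>0$ and $\epsilon_r>0$, consider
$$\begin{array}{ll}\min\limits_x&F_\epsilon(x)=f(x)+\sum_r(|D_r^Tx|+\epsilon_r)^p\\ \text{s.t.}&g(x)\le0,\quad h(x)=0,\quad\|\Pi(x)\|_q\le t.\end{array}\tag{5}$$
For $q=\infty$ this is the approximation of [8]. We let $\epsilon$ tend to zero together with $t$, so that the limit concerns the original objective.

### 4.1. Second-Order Points

A feasible point $x$ of (5) is a *KKT point* if
$$\nabla f(x)+\sum_r\lambda_rD_r+\sum_i\mu_i\nabla g_i(x)+\sum_j\nu_j\nabla h_j(x)+\sum_e\xi_e\nabla\Pi_e(x)=0.\tag{6}$$
Here $\lambda_r\in p(|D_r^Tx|+\epsilon_r)^{p-1}\operatorname{sign}(D_r^Tx)$, $\mu\ge0$, $\mu^Tg(x)=0$, and $\xi$ is normal to the $\ell_q$ ball of radius $t$ at $\Pi(x)$. Omitting the argument $x$, define
$$m_e=\xi_e\Pi_e,\qquad m=\sum_em_e,\qquad\eta_v=\sum_{u:\,uv\in E}\xi_{uv}c_{uv}\Phi_u.$$
Then $\sum_e\xi_e\nabla\Pi_e=\sum_v\eta_v\nabla\Phi_v$, and
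$$0\le m_e\le m|\Pi_e|/t,\qquad m=t\|\xi\|_{q'},\qquad\eta_v\Phi_v=\sum_{e\ni v}m_e.\tag{7}$$
If $\xi\ne0$, then $\|\Pi\|_q=t$. For $q<\infty$ we have $m_e=m|\Pi_e/t|^q$. For $q=\infty$ we have $m_e=0$ unless $|\Pi_e|=t$.

Let $T_0(x)$ be the space of directions orthogonal to the gradients of those functions $D_r^Tx$, $g_i$, $h_j$ and $\Phi_v$ that vanish at $x$. For $d\in T_0(x)$, put
$$\delta_v(d)=\nabla\Phi_v^Td/\Phi_v,\qquad s_{uv}(d)=\delta_u(d)+\delta_v(d),$$
with $\delta_v(d)=0$ if $\Phi_v=0$. Thus $\nabla\Pi_e^Td=s_e(d)\Pi_e$. The critical subspace $T(x)$ equals $T_0(x)$ if $\|\Pi\|_q<t$. Otherwise, it consists of the $d\in T_0(x)$ with
$$\sum_e|\Pi_e|^qs_e(d)=0\quad(q<\infty),\qquad\quad s_e(d)=0\ \text{ whenever }|\Pi_e|=t\quad(q=\infty).$$

**Definition 6.** *A KKT point $x$ with multipliers $(\lambda,\mu,\nu,\xi)$ is a second-order point if*
$$Q(d):=d^THd+(q-1)\sum_em_es_e(d)^2\ge0\quad\text{for all }d\in T(x).$$
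*The last sum is omitted for $q=\infty$, and*
$$H=\nabla^2f+\sum_{r:\,D_r^Tx\ne0}p(p-1)(|D_r^Tx|+\epsilon_r)^{p-2}D_rD_r^T+\sum_i\mu_i\nabla^2g_i+\sum_j\nu_j\nabla^2h_j+\sum_e\xi_e\nabla^2\Pi_e.$$

For $q=\infty$, this follows from the second-order necessary condition of [8] (Definition 9), with the index sets taken at $x$. We work in the following setting and usually suppress the index $k$.

**Assumption 1.** *The point $x^k$ is feasible for (5) with parameters $(t_k,\epsilon^k)\to0$. Moreover, $x^k\to\bar x$, and the $\Gamma$-LI qualification holds at $\bar x$.*

The first lemma explains why the vertices in $U$ disappear from the graph. The identification of zero entries uses the idea of the lower bound theory of Chen, Xu and Ye [18].

**Lemma 2.** *Let Assumption 1 hold, and let the $x^k$ be KKT points. Then:*

*(i) $x^k\in L$ for large $k$, and hence $\Phi_v(x^k)=0$ for $v\in U_0$;*

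*(ii) $\bar x$ is W-stationary, $(\mu,\nu,\eta_{A\cup W})$ converges to the multipliers in (3), and $\eta_v\to0$ for $v\in Z$;*

*(iii) $\Phi_v=O(t)$ for $v\in A$, and $m_e=O(t)$ for every edge not contained in $W$.*

**Proof.** Put $z=\sum_{r\in I_0}\lambda_rD_r+\sum_{v\in U_0}\eta_v\nabla\Phi_v\in L^\perp$. For large $k$, Equation (6) reads
$$\nabla_x\varphi+z+\sum_{i\in I_g}\mu_i\nabla g_i+\sum_j\nu_j\nabla h_j+\sum_{v\in A\cup W}\eta_v\nabla\Phi_v=-\sum_{v\in Z}\eta_v\nabla\Phi_v.\tag{8}$$
Since $\bar x\in L$,
$$z^T(x-\bar x)=z^Tx=\sum_{r\in I_0}\lambda_rD_r^Tx+\sum_{v\in U_0}\eta_v\Phi_v,\tag{9}$$
and every term on the right is nonnegative. Let $N=\|z\|+\|\mu\|+\|\nu\|+\|\eta_{A\cup W}\|$. The neighbors of a vertex $u\in Z$ lie in $U_0\cup A$, so (7) and (9) give
$$0\le\eta_u\Phi_u\le\sum_{v\in U_0\cup A}\eta_v\Phi_v=o(1)N.$$
The right-hand side of (8) is therefore $o(1)N$. By $\Gamma$-LI, there is a constant $C$ with
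$$N\le C\big(\|\nabla_x\varphi\|+o(1)N\big).\tag{10}$$
Thus $N$ is bounded. Passing to the limit in (8), and using the uniqueness of the multipliers, proves (ii).

Next, (9) gives
$$\sum_{r\in I_0}p(|D_r^Tx|+\epsilon_r)^{p-1}|D_r^Tx|\le\|z\|\operatorname{dist}(x,L)\le C'\sum_{r\in I_0}|D_r^Tx|.$$
The coefficients on the left tend to infinity, which proves (i).

Finally, a vertex $v\in A$ has a neighbor in $Z$, so $\Phi_v=O(t)$. An edge not contained in $W$ has an endpoint $v\in A\cup U_0$. In the first case $m_e\le\eta_v\Phi_v=O(t)$, and in the second case $m_e=0$. □

Expanding $\nabla^2\Pi_e$ gives, for $d\in T_0(x)$,
$$d^THd=d^TH_0d+2\sum_{uv\in E}m_{uv}\delta_u(d)\delta_v(d),\tag{11}$$
where
$$H_0=\nabla_x^2\varphi+\sum_i\mu_i\nabla^2g_i+\sum_j\nu_j\nabla^2h_j+\sum_{v\notin U_0}\eta_v\nabla^2\Phi_v.$$
The vertices of $U_0$ do not contribute to $H_0$, because their functions are linear. By Lemma 2, $H_0$ is bounded.

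**Lemma 3.** *In the setting of Lemma 2, for large $k$ there is a linear map $(a,a_0)\mapsto d(a,a_0)$ from $\mathbb R^W\times\mathbb R$ to $T_0(x)$ such that $d=d(a,a_0)$ satisfies*
$$\nabla\Phi_v^Td=a_v\Phi_v\quad(v\in W),\qquad\nabla\Pi_e^Td=a_0\Pi_e\quad(e\text{ meeting }Z),$$
$$\|d\|\le C\Big(\sum_{v\in W}|a_v\Phi_v|+|a_0|t\Big).$$
*If $(a,a_0)$ is bounded, then so are all the $\delta_v(d)$.*

**Proof.** For $v\in A$, put $\Psi_v=\Phi_v\Phi_u$ if $v$ has exactly one neighbor $u$ in $Z$, and $\Psi_v=\Phi_v$ otherwise. Then $\nabla\Psi_v(\bar x)$ is a nonzero multiple of $\nabla\Phi_v(\bar x)$. By $\Gamma$-LI, the functions
$$g_i\ (i\in I_g),\qquad h_j,\qquad\Phi_v\ (v\in W\cup Z^*),\qquad\Psi_v\ (v\in A)\tag{12}$$
form part of a $C^2$ coordinate system on $L$ near $\bar x$.

Let $d\in L$ be the vector of least norm along which $g_i$, $h_j$ and $\Phi_u$ ($u\in Z^*$) have derivative zero, $\Phi_v$ ($v\in W$) has derivative $a_v\Phi_v$, and $\Psi_v$ has derivative $a_0\Psi_v$. The norm bound follows from $\Psi_v=O(t)$. The equations for the edges meeting $Z$ hold by construction.

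For $u\in Z$ we have $\delta_u(d)=O(\|d\|)$. For $v\in A$ with a neighbor $u\in Z$, we have $\nabla\Phi_v^Td=(a_0-\delta_u(d))\Phi_v$. This shows that $d\in T_0(x)$ and proves the last assertion. □

**Proposition 2.** *Let Assumption 1 hold. If the $x^k$ are local minimizers of (5), then they are second-order points for large $k$.*

**Proof.** Clarke's multiplier rule [19] (Theorem 6.1.1) and the chain rule give (6) with $\nabla f$ and $\lambda$ multiplied by some $\lambda_0\in\{0,1\}$, where $(\lambda_0,\mu,\nu,\xi)\ne0$. Suppose that $\lambda_0=0$ along a subsequence. Then (10) holds without the term $\|\nabla_x\varphi\|$, so $N=0$ for large $k$. By (9) and (7), this gives $m=0$ and hence $\xi=0$, a contradiction. So $x^k$ is a KKT point, and Lemma 2 applies.

Let $\mathcal M_0$ be the set of points of $L$ near $x$ at which those $g_i,h_j,\Phi_v$ that vanish at $x$ still vanish. By (12), it is a $C^2$ manifold with tangent space $T_0(x)$. Let $\mathcal M\subseteq\mathcal M_0$ be the subset on which the active relaxed constraints stay active. We claim that $\mathcal M$ is a $C^2$ manifold with tangent space $T(x)$.

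For $q<\infty$, the function $\sum_e|\Pi_e|^q$ is $C^2$ on $\mathcal M_0$. If the constraint is active, this function has positive derivative along $d(\mathbf 1,1)$, which proves the claim.

For $q=\infty$, an active edge either lies in $W$ or joins $A$ to $Z$, since all other products are $o(t)$. Its product is thus a multiple of one nonzero coordinate in (12), or of a product of two. The defining equations are linear in the logarithms of the moduli of these coordinates, which again proves the claim.

Put $\psi_e(y)=(m_e/q)|y/\Pi_e(x)|^q$ if $q<\infty$ and $\Pi_e(x)\ne0$, and $\psi_e(y)=\xi_ey$ otherwise. The function
$$\ell(x')=\varphi(x',\epsilon)+\sum_{r\in I_0}\lambda_rD_r^Tx'+\mu^Tg(x')+\nu^Th(x')+\sum_e\psi_e(\Pi_e(x'))$$
differs from $F_\epsilon$ by a constant on $\mathcal M$. It satisfies $\nabla\ell(x)=0$ and $d^T\nabla^2\ell(x)d=Q(d)$ on $T(x)$. Since $x$ minimizes $F_\epsilon$ locally on $\mathcal M$, we obtain $Q\ge0$ on $T(x)$. □

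### 4.2. Convergence for Admissible Exponents

The graph enters the analysis through the next lemma.

**Lemma 4.** *Let Assumption 1 hold, let $q$ be admissible, and let the $x^k$ be second-order points. Suppose that $m/t\to\infty$, and that the limits $\pi_e=\lim|\Pi_e|/t$ and $\bar m_e=\lim m_e/m$ exist. Let $\Gamma^*$ be the graph on $W$ whose edges are the $e\subseteq W$ with $\pi_e>0$. Then $\bar m$ is supported on the edges of $\Gamma^*$, the graph $\Gamma^*$ is bipartite, and $m=O(t^{2/3})$.*

**Proof.** The assertion about the support follows from (7) and Lemma 2(iii).

Let $K$ be a component of $\Gamma^*$ with at least one edge, and put $\rho=\max_{v\in K}|\Phi_v|$. On each edge of $K$ we have $|\Phi_u\Phi_v|\asymp t$. If $K$ is bipartite, the functions on one side therefore have order $\rho$, and those on the other side have order $t/\rho$.

If $K$ is not bipartite, every vertex of $K$ lies on a closed walk of odd length. Taking the alternating product of the numbers $|\Phi_u\Phi_v|/t$ along this walk shows that $|\Phi_v|/\sqrt t$ has a positive finite limit for each $v\in K$. In this case $\rho^2\asymp t$, and $K$ is an induced subgraph of $\Gamma-U$.

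We claim that
$$\sum_{e\in E(K)}\bar m_e>0\quad\Longrightarrow\quad m=O(\rho^2).\tag{13}$$

First let $q=\infty$. Then $K$ is bipartite by admissibility. Put $a=\pm1$ on its two sides, $a=0$ elsewhere, and $d=d(a,0)$. Every active edge belongs to $\Gamma^*$ or meets $Z$, so $d\in T(x)$. By (11) and Lemma 3,
$$0\le Q(d)=O(\rho^2)-2m\sum_{e\in E(K)}\bar m_e+o(m).$$
This proves (13).

Now let $q<\infty$. The weights $w_e=\bar m_e=\pi_e^q$ are positive on $K$. If $K$ is bipartite, then $\beta(w)=0$. Otherwise they have the form (4), with $y_v=\lim|\Phi_v/\sqrt t|^q$. In both cases $q\beta(w)<1$.

Let $a$ be a minimizer in Definition 1, extended by zero outside $K$. By (1),
$$\sum_em_es_e(d(a,0))=o(m),\qquad\text{while}\qquad\sum_em_es_e(d(\mathbf 1_K,0))\asymp m.$$
Hence $d=d(a-\theta\mathbf 1_K,0)$ belongs to $T(x)$ for suitable numbers $\theta\to0$. We use (11) and the identity
$$2a_ua_v+(q-1)(a_u+a_v)^2=q(a_u+a_v)^2-a_u^2-a_v^2$$
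to obtain
$$0\le Q(d)=O(\rho^2)+m\,(q\beta(w)-1)\sum_{v\in K}\sigma_va_v^2+o(m).$$
This proves (13) for finite $q$.

For $q=\infty$, the graph $\Gamma^*$ is bipartite by admissibility. For $q<\infty$, a non-bipartite component would give $m=O(t)$ by (13), contrary to the hypothesis. So $\Gamma^*$ is bipartite in every case.

Finally, since $\sum_e\bar m_e=1$, some component $K$ satisfies the premise of (13). Sum the last identity in (7) over the side of $K$ whose functions have order $t/\rho$. As the $\eta_v$ are bounded, this gives $m=O(t/\rho)$. Therefore $m^3=O\big(\rho^2(t/\rho)^2\big)=O(t^2)$. □

**Theorem 1.** *Let $q$ be admissible for $(\Gamma,c,U)$, let Assumption 1 hold, and let the $x^k$ be second-order points of (5). Then $\|\xi^k\|=O(t_k^{-1/3})$, and $\bar x$ is a $\Gamma$M-stationary point of (2).*

**Proof.** If $m/t^{2/3}$ were unbounded, a suitable subsequence would contradict Lemma 4. The bound on $\xi$ now follows from (7).

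Pass to a subsequence on which the set $S=\{v\in W:|\Phi_v|\ge t^{2/5}\}$ is constant. This set is stable, because all products are $O(t)$. Suppose that $v\in W$ has no neighbor in $S$. Its neighbors lie in $(W\setminus S)\cup A\cup U_0$, so their functions are $O(t^{2/5})$. Hence $\eta_v=O(t^{2/5-1/3})\to0$, and Lemma 2(ii) completes the proof. □

**Theorem 2.** *In the setting of Theorem 1, suppose also that $f,g_i,h_j,\Phi_v$ are real analytic near $\bar x$ and that $\|\epsilon^k\|=O(t_k)$. Then $\{\xi^k\}$ is bounded, and $\bar x$ is an S-stationary point of (2).*

**Proof.** Vertices of $W$ have no neighbor in $Z$. So if $\{\xi^k\}$ is bounded, then $\eta_v\to0$ on $W$, and $\bar x$ is S-stationary. Suppose, for a contradiction, that $\{\xi^k\}$ is unbounded.

*Step 1: a curve of second-order points.* Choose $C$ with $\|\epsilon^k\|\le Ct_k$. Consider the tuples $(x,t,\epsilon,\lambda,\mu,\nu,\xi)$ that satisfy Definition 6 and $\|\epsilon\|\le Ct$, with $x$ in a small box around $\bar x$. They form a definable set. Apply Lemma 1(i) to the image of this set under $(x,t,1/\|\xi\|)$. We obtain a definable curve of second-order points along which
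$$x\to\bar x,\qquad t\to0,\qquad\|\xi\|\to\infty.$$
We may take $t$ as its parameter, and a dot will denote $t\,\frac{d}{dt}$.

For small $t$, the curve is $C^1$ and all signs and active sets are constant. All bounded definable quantities along it converge. Lemmas 2–4 therefore apply. By Lemma 1(ii) and $m/t\to\infty$, we have $m\asymp t^\kappa$ with $\kappa<1$. The same lemma gives
$$\dot x\to0,\qquad\dot\epsilon=O(t),\qquad\dot\xi_e=\kappa_e\xi_e\ \text{ with }\kappa_e(t)\text{ bounded}.$$
Also $\dot x\in T_0(x)$, and the numbers $\delta_v(\dot x)$ are bounded. If $\bar m_e>0$, then $|\Pi_e|\asymp t$ and $|\xi_e|\asymp m/t$. Hence
$$s_e(\dot x)\to1\quad\text{and}\quad\kappa_e\to\kappa-1\qquad\text{whenever }\bar m_e>0.\tag{14}$$

*Step 2: a critical direction.* By Lemma 4, the graph $\Gamma^*$ is bipartite. In each of its components with an edge, choose a side on which $\Phi_v=O(\sqrt t)$. Put $a_v=1$ on the chosen sides and $a_v=0$ elsewhere in $W$, and let $\omega=d(a,1)$. Then $\|\omega\|^2=O(t)$. On each edge $uv$ of $\Gamma^*$ we have $s_{uv}(\omega)=1$ and $\delta_u(\omega)\delta_v(\omega)=0$.

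If $q=\infty$, then $s_e(\omega)=1=s_e(\dot x)$ on every active edge. If $q<\infty$, differentiating $\|\Pi\|_q=t$ gives $\sum_em_es_e(\dot x)=m$, whereas $\sum_em_es_e(\omega)=m+o(m)$. In this case we multiply $\omega$ by a factor $1+o(1)$ to make the two sums equal. In both cases,
$$d:=\dot x-\omega\in T(x),\qquad s_e(d)\to0\ \text{ and }\ s_e(\omega)\to1\ \text{ whenever }\bar m_e>0.\tag{15}$$

*Step 3: negative curvature.* By (6),
$$\nabla_x\varphi+\sum_i\mu_i\nabla g_i+\sum_j\nu_j\nabla h_j+\sum_e\xi_e\nabla\Pi_e\in L^\perp.$$
Differentiate this relation along the curve and multiply by $y\in T_0(x)$. The terms with $\dot\mu$ and $\dot\nu$ vanish, which leaves
$$y^TH\dot x+\sum_e\kappa_em_es_e(y)=-y^T\nabla^2_{x\epsilon}\varphi\,\dot\epsilon=O(t\|y\|).$$
Take $y=d-\omega$. By (14), (15) and $t=o(m)$,
$$(d-\omega)^TH\dot x=(\kappa-1)m+o(m).$$
Equation (11) gives $\omega^TH\omega=O(t)+o(m)=o(m)$, and (15) gives $\sum_em_es_e(d)^2=o(m)$. Since $d^THd=(d-\omega)^TH\dot x+\omega^TH\omega$, we conclude that
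$$Q(d)=(\kappa-1)m+o(m)<0$$
for small $t$. This contradicts Definition 6. □

### 4.3. The Necessity of Admissibility

**Theorem 3.** *Suppose that $q$ is not admissible for $(\Gamma,c,U)$. Let $x\in\mathbb R^V$ and $\Phi_v(x)=x_v$, let $D$ select the coordinates in $U$, and let there be no constraints $g,h$. Then there is a strongly convex quadratic $f$ with the following properties.*

*(i) For all $t\in(0,1/4)$ and all $\epsilon>0$, problem (5) has a strict local minimizer $x^t$, and $x^t\to0$ as $t\to0$.*

*(ii) The $\Gamma$-LI qualification holds at $0$. However, $0$ is not S-stationary, and $F$ has a negative directional derivative along a feasible ray from $0$.*

*If $q=\infty$, or if Definition 5 is violated on a whole component of $\Gamma-U$, then $f$ can be chosen so that $0$ is not $\Gamma$M-stationary either.*

**Proof.** We first choose a subgraph $K$, weights $w$ and numbers $b_v>0$.

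For $q<\infty$, take $K$ and weights (4) with $q\beta(w)\ge1$. Scale $y$ so that $\sum_ew_e=1$, and put $b_v=y_v^{1/q}$.

For $q=\infty$, let $K$ be a non-bipartite component of $\Gamma-U$. The polyhedron
$$\{\alpha\in\mathbb R^K:\alpha_u+\alpha_v\le-\log|c_{uv}|,\ uv\in E(K)\}$$
is nonempty and contains no line, so it has a vertex $\alpha$. Put $b_v=e^{\alpha_v}$. Let $w_e=1$ on the edges that are tight at $\alpha$, and $w_e=0$ on the others. Since $\alpha$ is a vertex, the equations $a_u+a_v=0$ on the tight edges force $a=0$.

In both cases $\sigma_v=\sum_{e\ni v}w_e>0$ on $K$. Define
$$f(x)=\sum_{v\in K}\sigma_v\Big(\frac{x_v^2}{b_v^2}-\frac{x_v}{b_v}\Big)+\sum_{v\notin K}x_v^2,\qquad x_v^t=\begin{cases}b_v\sqrt t,&v\in K,\\0,&v\notin K.\end{cases}$$
Setting the coordinates outside $K$ to zero preserves feasibility. It also strictly decreases $F_\epsilon$, unless they are zero already. It therefore suffices to consider points supported on $K$, written as $x_v=b_v\sqrt t\,e^{a_v}$ with $a$ near $0$. Up to a constant, the objective is
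$$\psi(a)=\sum_{v\in K}\sigma_v\big(te^{2a_v}-\sqrt t\,e^{a_v}\big),\qquad\nabla\psi(0)=-m\sigma,\qquad m:=\sqrt t-2t>0.$$

If $q=\infty$, feasibility near $a=0$ means that $a_u+a_v\le0$ on the tight edges. For such $a$,
$$\psi(a)-\psi(0)=m\sum_{uv}w_{uv}|a_u+a_v|+O(\|a\|^2).$$
The sum is a norm of $a$, so $a=0$ is a strict local minimizer.

If $q<\infty$, the constraint is $\sum_{uv}w_{uv}e^{q(a_u+a_v)}\le1$, and it is active at $a=0$. The function $\psi(a)+(m/q)\sum_{uv}w_{uv}e^{q(a_u+a_v)}$ has zero gradient there. Its Hessian form is
$$(4t-\sqrt t)\sum_v\sigma_va_v^2+mq\sum_{uv}w_{uv}(a_u+a_v)^2\ \ge\ 2t\sum_v\sigma_va_v^2,\tag{16}$$
because $q\beta(w)\ge1$. So $a=0$ is again a strict local minimizer. This proves (i).

At $\bar x=0$ we have $W=V\setminus U$, and $\Gamma$-LI is immediate. The multipliers in (3) are $\bar\eta_v=\sigma_v/b_v>0$ for $v\in K$. The axis of each such $v$ is feasible, and $F$ has slope $-\sigma_v/b_v$ along it. This proves (ii).

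Finally, suppose that $K$ is a component of $\Gamma-U$. A set $S$ as in Definition 4 would contain a vertex of $K$. That vertex would need a neighbor in $S$, which is impossible because $S$ is stable. □

By Proposition 2, the points $x^t$ are second-order points when $t$ and $\epsilon$ are small. Combining the results above gives the answer to our question.

**Corollary 1.** *Fix $\Gamma$ and $U$.*

*(i) For given $c$ and $q$, the conclusion of Theorem 2 holds for all analytic data and all sequences of second-order points satisfying Assumption 1 and $\|\epsilon^k\|=O(t_k)$ if and only if $q$ is admissible.*

*(ii) For the Scholtes relaxation, each of the conclusions of Theorems 1 and 2 holds for all data satisfying the remaining hypotheses of that theorem if and only if $\Gamma-U$ is bipartite.*

*(iii) If $1\le q<q^*$, both theorems apply for every $c$. If $q^*<q\le\infty$, both conclusions fail for some $c$ and some quadratic $f$.*

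**Remark 1.** Let $q<\infty$. A local minimizer $x$ of the penalty function $F_\epsilon+\varrho\|\Pi\|_q^q$, subject to $g\le0$ and $h=0$, is a local minimizer of (5) with $t=\|\Pi(x)\|_q$. Hence Theorem 1 applies to sequences of such minimizers with $t>0$ that satisfy Assumption 1. Conversely, (16) holds for all $a$, so the points $x^t$ of Theorem 3 are strict local minimizers of the penalty function with $\varrho=m/(qt^q)\to\infty$. In particular, the quadratic penalty is covered by Theorem 1 if $\chi<3$, and it can fail on an unpenalized triangle.

### 4.4. Examples

The following examples show that the other hypotheses have a role. In each of them $\Gamma$ is bipartite, $c\equiv1$ and $U=\emptyset$.

**Example 1** (MPSC-MF is not enough)**.** Consider
$$\min\ -x_1-x_2+x_3+|x_4|^p\quad\text{s.t.}\quad\pm\tfrac12(x_1-x_2)-x_3\le0,\quad x_1x_2=0.$$
The MPSC-MF qualification of [8] holds at $0$: in any vanishing combination of the gradients, the $x_3$ component forces $\mu=0$, and then all other multipliers vanish.

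On the relaxed feasible set,
$$x_1+x_2\le2\sqrt t+\frac{(x_1-x_2)^2}{4\sqrt t},\qquad x_3\ge\tfrac12|x_1-x_2|.$$
Hence $(\sqrt t,\sqrt t,0,0)$ is a strict local minimizer of (5) for every $\epsilon$. It is a KKT point with $\mu=(\frac12,\frac12)$ and $\xi=1/\sqrt t$. Its critical subspace is $\{0\}$, so the second-order condition holds.

At the limit $0$, all multipliers satisfy $\bar\mu_1+\bar\mu_2=1$ and $\bar\eta_{1,2}=1\mp\frac12(\bar\mu_1-\bar\mu_2)\ge\frac12$. So the limit is not even M-stationary, and [8] (Theorem 8) does not hold as stated.

**Example 2** (the exponents in Theorems 1 and 2 are sharp)**.** Let $0<\gamma<1$ and $\epsilon=t^\gamma$. Choose an integer $N\ge1$ with $\gamma(2N+1)<2N-1$. Near $\bar x=(0,0,1)$, consider
$$f(x)=-x_1+x_2^{2N}-(x_2+x_3)^p,\qquad Dx=x_2+x_3,\qquad h(x)=x_3-1,\qquad x_1x_2=0.$$
The data are analytic near $\bar x$, and $\Gamma$-LI holds there. For $x_2>0$, the best feasible value of $x_1$ in (5) is $t/x_2$.

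Define $\rho$ by $2N\rho^{2N-1}=p(1-p)\epsilon$, so that $t=o(\rho^{2N+1})$. With $x_2=\rho s$, the reduced objective equals a constant plus
$$\rho^{2N}\big(s^{2N}-2Ns+o(1)\big),$$
uniformly for $s$ near $1$. Therefore (5) has local minimizers with $s\to1$. They converge to $\bar x$, where $\bar\eta_1=1$, so $\bar x$ is not S-stationary. Thus $O(t)$ in Theorem 2 cannot be replaced by $O(t^\gamma)$.

For $\gamma<1/3$ we may take $N=1$, and then $\xi=1/x_2\asymp t^{-\gamma}$. So the exponent $1/3$ in Theorem 1 cannot be lowered.

**Example 3** (the set $Z^*$ is needed)**.** Let $q=\infty$, $D=0$ and $f=-x_1-x_2-x_3$. Take
$$(\Phi_1,\dots,\Phi_5)=(x_1,\ x_2,\ x_3,\ 1+x_1,\ 1+x_2),\qquad E=\{12,34,35\}.$$
The functions vanishing at $0$ have independent gradients. However, $\Gamma$-LI fails at $0$, because $Z^*=\{4,5\}$.

Write $x_i=\sqrt t\,e^{a_i}$ for $i=1,2$. The best value of $x_3$ is $t/(1+\max\{x_1,x_2\})$. On the feasible half-plane $a_1+a_2\le0$, the reduced objective changes from its value at $a=0$ by
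$$\sqrt t\,|a_1+a_2|+\frac{t^{3/2}}{2(1+\sqrt t)^2}\big(|a_1-a_2|-|a_1+a_2|\big)+O(\|a\|^2).$$
This is positive for small $a\ne0$. So strict local minimizers converge to $0$, where $\bar\eta_1=\bar\eta_2=1$ and M-stationarity fails.

## 5. Conclusions

Under the $\Gamma$-LI qualification, the quality of second-order limits of the approximation method is governed by the switching graph with its penalized vertices removed. The Scholtes relaxation is reliable exactly when this graph is bipartite. For other graphs, reliability is restored by penalizing a vertex on every odd cycle, which changes the model, or by using an $\ell_q$ bound with $q<(\chi-1)/(\chi-2)$, which does not. The threshold can be computed by semidefinite programming.

Our results concern exact second-order points and local minimizers of the subproblems. Finding the tolerances that an inexact solver must meet, in particular for $q<2$ where the constraint is not twice differentiable, remains open.
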